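# Capacity and Low Noise Multiply: The Minimax Risk of Least Squares Regression for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for truncated kernel ridge regression is the minimum of two bounds. One improves when the kernel has small capacity, and the other when the Bayes risk is small. We ask whether a given kernel can have both improvements at once. For every bounded kernel, source exponent $\beta\le 1/2$ and noise level, we determine the minimax excess risk over all input distributions, up to universal constants and an additive $O(1/n)$. The answer is a fixed point of the maximal effective dimension, and it shows that the two improvements multiply. For Matérn kernels this gives polynomially faster low-noise rates, with matching lower bounds. We also find the exact rate for a class of fixed input densities that includes the Gaussian. There, densities with the same eigenvalue decay produce a continuum of noiseless exponents.

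## 1 Introduction

We observe $n$ independent pairs $(x_t,y_t)$ from an unknown distribution $\rho$ on $\mathbb X\times[-1,1]$. We want a predictor whose risk
$$\mathcal R(f):=\int (f(x)-y)^2\,d\rho$$
is nearly that of the regression function $f_\rho(x)=\mathbb E[y\mid x]$. Kernel Ridge Regression (KRR) fits the sample by penalized least squares in a Reproducing Kernel Hilbert Space (RKHS).

Jun, Cutkosky and Orabona (2019) studied a truncated and randomized version of KRR, called KTR³. Let $L_K$ be the integral operator of the kernel. Suppose that $f_\rho$ lies in the range of $L_K^\beta$, that $\operatorname{Tr}[L_K^b]<\infty$, and that $\mathcal R(f_\rho)\le\sigma^2$. They bounded the excess risk by a multiple of
$$\min\Big(n^{-\frac{2\beta}{2\beta+b}},\ \ (\sigma^2/n)^{\frac{2\beta}{2\beta+1}}+n^{-2\beta}\Big).\tag{1}$$
The first expression ignores the noise, and the second ignores the capacity. So (1) promises no benefit from clean labels when $2\beta+b\le1$. When $2\beta+b\ge 1$, it promises no benefit from small capacity on clean labels.

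*Must a learner with a given kernel choose between these two gains?*

If the kernel may be chosen adversarially for each $n$, it must (Section 4). In applications the kernel is fixed, and then the answer changes. Let $N(s)$ be the largest effective dimension that the kernel has at regularization $1/s$, over all input distributions. We prove that the minimax excess risk is, up to universal constants, the solution $\varepsilon$ of
$$n\varepsilon=N\Big(\frac{\sigma^2+\varepsilon}{\lambda}\Big),$$
where $\lambda$ is the regularization at which the source condition gives approximation error $\varepsilon$. The noise level enters *inside* the effective dimension. For a Matérn kernel on a cube, $N(s)\asymp s^p$ for some $p<1$, and the rate is
$$\Big(\frac{\sigma^{2p}}{n}\Big)^{\frac{2\beta}{2\beta+p}}+n^{-\frac{2\beta}{p+2\beta(1-p)}}.\tag{2}$$
For $\beta<1/2$, we show that the same exponents govern Gaussian inputs.

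The upper bound comes from computing the effective dimension under the learner's own *loss measure*, which is the input distribution weighted by the learner's loss. The lower bound comes from showing that a large effective dimension always yields many points on which random signs are cheap to interpolate.

Section 2 fixes the setting, and Section 3 gives the results and the main proofs. Section 4 discusses earlier work, Section 5 works through an example, and Section 6 lists what remains open.

## 2 Setting and Notation: Source Condition and Maximal Effective Dimension

Let $\mathbb X\subseteq\mathbb R^d$ be a Borel set. Let $K$ be a nonzero measurable kernel with separable RKHS $\mathcal H_K$ and norm $\|\cdot\|$, and write $K_x=K(x,\cdot)$. The marginal of $x$ is $\rho_{\mathbb X}$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_{\mathbb X})$. We require neither compactness of $\mathbb X$ nor full support of $\rho_{\mathbb X}$.

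**Assumption 1 (Boundedness).** $K(x,x)\le1$ for all $x$, and $|y|\le1$.

The operator $L_Kg=\int K_x\,g(x)\,d\rho_{\mathbb X}(x)$ has positive eigenvalues $\lambda_i$ with orthonormal eigenfunctions $\Phi_i$.

**Assumption 2 (Source Condition and Noise Level).** For given $\beta\in(0,\frac12]$, $B>0$ and $\sigma\in[0,1]$, we have $f_\rho=L_K^\beta g$ with $\|g\|_\rho\le B$, and $\mathcal R(f_\rho)\le\sigma^2$.

We use two facts about the source condition. First, it implies that for all $\lambda>0$,
$$\inf_{f\in\mathcal H_K}\ \mathcal R(f)+\lambda\|f\|^2\le\mathcal R(f_\rho)+B^2\lambda^{2\beta}.\tag{3}$$
Indeed, for $f_\rho=\sum c_i\Phi_i$ the infimum is $\mathcal R(f_\rho)+\sum c_i^2\frac{\lambda}{\lambda+\lambda_i}$, and $\frac{\lambda}{\lambda+\lambda_i}\le(\lambda/\lambda_i)^{2\beta}$. Second, for $f\in\mathcal H_K$,
$$\max\big(\|f\|_\rho^2,\ \lambda\|f\|^2\big)\le B^2\lambda^{2\beta}\quad\Longrightarrow\quad\|L_K^{-\beta}f\|_\rho\le B.\tag{4}$$
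This is Hölder's inequality, $\|L_K^{-\beta}f\|_\rho\le\|f\|_\rho^{1-2\beta}\|f\|^{2\beta}$.

The minimax risk of the kernel is
$$\mathcal M_n:=\inf_{\hat f}\ \sup_\rho\ \mathbb E[\mathcal R(\hat f)]-\mathcal R(f_\rho).$$
The infimum is over all estimators, and the supremum is over all $\rho$ satisfying Assumptions 1 and 2. We write $\mathcal M_n(\pi)$ when the marginal is fixed to a density $\pi$.

For a finite measure $\nu$ on $\mathbb X$, let $\Sigma_\nu=\int K_x\otimes K_x\,d\nu$, and define
$$F(\nu):=\operatorname{Tr}\big[\Sigma_\nu(I+\Sigma_\nu)^{-1}\big],\qquad N(s):=\sup\{F(\nu):\nu(\mathbb X)\le s\}.$$
Thus $F(\rho_{\mathbb X}/\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}$ is the usual effective dimension. Completing the square gives
$$F(\nu)=\min_Q\ \|Q\|_{\rm HS}^2+\int\|K_x-QK_x\|^2\,d\nu(x),\tag{5}$$
where $Q$ ranges over Hilbert–Schmidt operators and the minimizer is $\Sigma_\nu(I+\Sigma_\nu)^{-1}$. Hence $F$ is monotone, and $\mathbb E F(\hat\nu)\le F(\mathbb E\hat\nu)$ for a random measure $\hat\nu$. Also
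$$N(s)\le s,\qquad N(s)\le N(cs)\le cN(s)\quad\text{for }c\ge1.\tag{6}$$
In particular, $N$ is continuous.

We call $K$ a *Sobolev kernel of order* $m>d/2$ if its RKHS is $H^m(\mathbb R^d)$ with an equivalent norm, or if it is a restriction of such a kernel. We then set $p:=d/(2m)\in(0,1)$. Matérn kernels are the standard example.

The last assumption is used only for fixed marginals. Write $\Lambda(t)=\ln(e+1/t)$.

**Assumption 3 (Regular Density).** The marginal has a bounded density $\pi$ on $\mathbb R^d$. For some $\theta\ge1$ and $\kappa\in\mathbb R$,
$$P(t):=\rho_{\mathbb X}\{\pi\le t\}\asymp t^\theta\Lambda(t)^\kappa\quad\text{as }t\to0,$$
and $\pi^\alpha$ is Lipschitz for every $\alpha>(\theta-1)/d$.

The standard Gaussian has $\theta=1$ and $\kappa=(d-2)/2$. On the line, the density proportional to $(x(1-x))_+^\gamma$, with $\gamma>0$, has $\theta=1+1/\gamma$ and $\kappa=0$.

## 3 Truncated Kernel Ridge Regression at Every Noise Level

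Let $T$ denote projection onto $[-1,1]$.

> **Algorithm 1 (Truncated KRR).** Given the sample and $\lambda>0$, return
> $$\hat f_\lambda=T\circ\operatorname*{argmin}_{f\in\mathcal H_K}\ \lambda\|f\|^2+\frac1{n+1}\sum_{t=1}^n(f(x_t)-y_t)^2.$$

The *loss measure* of the algorithm is
$$\nu_\lambda(A):=\tfrac14\,\mathbb E\big[(\hat f_\lambda(x)-y)^2\,\mathbf 1\{x\in A\}\big],$$
where the expectation is over the sample and an independent pair $(x,y)$. It satisfies
$$\nu_\lambda\le\rho_{\mathbb X},\qquad \nu_\lambda(\mathbb X)=\tfrac14\mathbb E[\mathcal R(\hat f_\lambda)].\tag{7}$$

**Theorem 1.** *Under Assumption 1, for every $\lambda>0$,*
$$\mathbb E[\mathcal R(\hat f_\lambda)]\le\inf_{f\in\mathcal H_K}\big(\mathcal R(f)+\lambda\|f\|^2\big)+\frac{8}{n+1}F(\nu_\lambda/\lambda).$$

For $\varepsilon>0$, put
$$\lambda(\varepsilon):=(\varepsilon/B^2)^{1/(2\beta)},\qquad s(\varepsilon):=\frac{\sigma^2+\varepsilon}{\lambda(\varepsilon)}.$$
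Since $2\beta\le1$, the function $s(\varepsilon)$ is nonincreasing. So there is a unique $\varepsilon_\star>0$ with
$$n\varepsilon_\star=N(s(\varepsilon_\star)).\tag{8}$$

**Theorem 2 (Every kernel).** *Under Assumptions 1 and 2, Algorithm 1 with parameter $4\lambda(\varepsilon_\star)$ has expected excess risk at most $12\varepsilon_\star$. Moreover, if $\varepsilon:=\min(\varepsilon_\star,1)\ge4/n$, then*
$$\frac{\varepsilon}{2000}\le\mathcal M_n\le12\,\varepsilon.$$

The condition $\varepsilon\ge4/n$ holds for all $\beta$ and $\sigma$ once $n\ge4$ and $N(B^2)\ge4$. Indeed, then $B\ge1$, so $s(\varepsilon)\ge B^2$ whenever $\varepsilon\le1$.

**Theorem 3 (Fixed marginal).** *Let $K$ be a Sobolev kernel on $\mathbb R^d$, and let Assumptions 1–3 hold with $B=1$. Put $\zeta=(1-p)/\theta$ and suppose $2\beta(1-\zeta)<p$. For $n\ge n_0$ and all $\sigma\in[0,1]$, the equation*
$$n\,\varepsilon^{1+\frac p{2\beta}}=(\sigma^2+\varepsilon)^{1-\zeta}\,\Lambda(\sigma^2+\varepsilon)^{\kappa\zeta}\tag{9}$$
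*has a solution in $(0,1)$, and every such solution satisfies $\mathcal M_n(\pi)\asymp\varepsilon$. Algorithm 1 attains this rate. The constants and $n_0$ depend only on $K$, $\pi$ and $\beta$. In particular, for $\sigma=0$,*
$$\mathcal M_n(\pi)\asymp\Big(\frac{(\ln n)^{\kappa\zeta}}{n}\Big)^{\frac{2\beta}{p+2\beta\zeta}}.$$

For Gaussian inputs, $\zeta=1-p$ and the hypothesis reads $\beta<1/2$. Theorem 3 is proved in Appendix B. Solving (8) gives the following rates, derived in Appendix C.

**Corollary 1.** *Let $\mathbb X=[0,1]^d$ and fix $\beta$ and $B$. The following hold for large $n$, uniformly in $\sigma\in[0,1]$.*

*(i) For a Sobolev kernel, $\mathcal M_n$ has the order (2).*

*(ii) For the Gaussian kernel $e^{-|x-x'|^2/2}$,*
$$\mathcal M_n\asymp\frac1n\Big(\frac{\ln v}{\ln\ln v}\Big)^d,$$
*where $v=16+n\sigma^2$ if $\beta=\frac12$, and $v=n$ if $\beta<\frac12$.*

We note three consequences.

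- The two properties in (7) give the two halves of (1). Domination gives $F(\nu_\lambda/\lambda)\le\operatorname{Tr}[L_K^b]\lambda^{-b}$. Small mass, combined with $N(s)\le s$, gives the low-noise rate. Using the actual function $N$ gives both gains together.
- For $\beta<\frac12$ we have $p+2\beta(1-p)<\min(1,2\beta+p)$. The uniform marginal has $\operatorname{Tr}[L_K^b]<\infty$ only for $b>p$. So for every Sobolev kernel, the noiseless minimax rate is polynomially faster than the best guarantee (1) that holds for all marginals.
- Clean labels do not always help. For the Gaussian kernel with $\beta<\frac12$, they do not even save a logarithm.

### 3.1 Proof of Theorem 1

The first step is the leave-one-out argument of Forster and Warmuth (2002), in the form given for truncated least squares by Mourtada, Vaškevičius and Zhivotovskiy (2021). The second step moves the losses inside the covariance operator.

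*Proof.* Add an independent pair $(x_{n+1},y_{n+1})$ and put $a=\lambda(n+1)$. Let $g$ minimize $a\|f\|^2+\sum_{t\le n+1}(f(x_t)-y_t)^2$. Let $g_t$ be the minimizer when term $t$ is omitted. Define
$$\Sigma=\sum_{t\le n+1}K_{x_t}\otimes K_{x_t},\qquad h_t=\langle K_{x_t},(aI+\Sigma)^{-1}K_{x_t}\rangle,\qquad \ell_t=(T(g_t(x_t))-y_t)^2.$$
Then $0\le h_t<1$, $0\le\ell_t\le4$, and $\mathbb E\ell_t=\mathbb E[\mathcal R(\hat f_\lambda)]$.

By the Sherman–Morrison formula, $g(x_t)-y_t=(1-h_t)(g_t(x_t)-y_t)$. Truncation does not increase the loss, so
$$(1-2h_t)\ell_t\le(1-h_t)^2\ell_t\le(g(x_t)-y_t)^2.$$
Sum over $t$, compare $g$ with a fixed $f\in\mathcal H_K$, and take expectations. By exchangeability,
$$\mathbb E[\mathcal R(\hat f_\lambda)]\le\mathcal R(f)+\lambda\|f\|^2+2\,\mathbb E[h_{n+1}\ell_{n+1}].\tag{10}$$

Now let $\hat\nu=\frac14\sum_t\ell_t\delta_{x_t}$. Since $\ell_t\le4$, we have $\Sigma_{\hat\nu}\preceq\Sigma$. Therefore
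$$\frac14\sum_th_t\ell_t=\operatorname{Tr}\big[\Sigma_{\hat\nu}(aI+\Sigma)^{-1}\big]\le\operatorname{Tr}\big[\Sigma_{\hat\nu}(aI+\Sigma_{\hat\nu})^{-1}\big]=F(\hat\nu/a).$$
Finally, $\mathbb E\hat\nu=(n+1)\nu_\lambda$, so $\mathbb EF(\hat\nu/a)\le F(\nu_\lambda/\lambda)$. Thus $\mathbb E[h_{n+1}\ell_{n+1}]\le\frac4{n+1}F(\nu_\lambda/\lambda)$, and (10) gives the claim. ∎

### 3.2 Proof of Theorem 2

Suppose some points have an invertible Gram matrix $\mathbf K$. Then $\operatorname{Tr}\mathbf K^{-1}$ is the expected squared norm of the minimum-norm interpolant of independent random signs on them. The next lemma says that $N(s)$ counts, up to constants, the points on which this cost can be kept below $s$. Its proof is a greedy selection in the style of Spielman and Srivastava (2012) and Avron and Boutsidis (2013).

**Lemma 1.** *Let $D\ge1$ be an integer. If $N(s)>2D-1$, there are $D$ points whose Gram matrix is invertible and satisfies $\operatorname{Tr}\mathbf K^{-1}\le s$. Conversely, if such points exist, then $N(s)\ge D/2$.*

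*Proof.* Choose $\nu$ with $\nu(\mathbb X)\le s$ and $F:=F(\nu)\ge2D-1$. Put $v_x=(I+\Sigma_\nu)^{-1/2}K_x$. Then
$$\int v_x\otimes v_x\,d\nu\preceq I,\qquad\int\|v_x\|^2d\nu=F.$$
Suppose we have chosen $0\le t<D$ points with linearly independent vectors $v_{x_i}$. Let $V:\mathbb R^t\to\mathcal H_K$ have these vectors as columns, and put $G_t=V^*V$. For $t=0$, set $\operatorname{Tr}G_0^{-1}=0$. By block inversion, adding a point $x$ increases $\operatorname{Tr}G_t^{-1}$ by
$$\frac{1+|G_t^{-1}V^*v_x|^2}{\operatorname{dist}(v_x,\operatorname{range}V)^2}.$$
The numerator is positive and has $\nu$-integral at most $s+\operatorname{Tr}G_t^{-1}$. The denominator has $\nu$-integral at least $F-t>0$. So some $x$ has a positive denominator and a ratio of at most $(s+\operatorname{Tr}G_t^{-1})/(F-t)$. Choosing such a point at each step gives
$$s+\operatorname{Tr}G_D^{-1}\le s\prod_{t=0}^{D-1}\frac{F-t+1}{F-t}=s\,\frac{F+1}{F-D+1}\le2s.$$
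Since $G_D\preceq\mathbf K$, the first claim follows.

For the converse, put mass $s/D$ on each point, and let $k_i$ be the eigenvalues of $\mathbf K$. By Jensen's inequality,
$$N(s)\ge\sum_{i=1}^D\frac1{1+D/(sk_i)}\ge\frac D{1+\operatorname{Tr}\mathbf K^{-1}/s}\ge\frac D2.\qquad∎$$

We also need a form of Assouad's lemma that allows a few sign vectors to be discarded. Its proof is in Appendix A.

**Lemma 2.** *Fix a marginal and disjoint sets $A_1,\dots,A_D$, each of mass at most $w$. Let $\psi_j:\mathbb X\to[0,1]$ vanish outside $A_j$ and satisfy $\|\psi_j\|_\rho>0$. For $0<\eta\le\frac12$ and $\omega\in\{\pm1\}^D$, put $f_\omega=\eta\sum_j\omega_j\psi_j$. Consider either of two models:*

*(a) $y=f_\omega(x)$, and $nw\le\frac12$.*

*(b) $y\in\{\pm1\}$ has mean $f_\omega(x)$ on $\bigcup_jA_j$, $y=0$ elsewhere, and $nw\eta^2\le\frac16$.*

*If $\Omega$ contains at least $\frac{31}{32}$ of the sign vectors, then every estimator satisfies*
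$$\max_{\omega\in\Omega}\ \mathbb E_\omega\|\hat f-f_\omega\|_\rho^2\ge\tfrac38\,\eta^2\sum_j\|\psi_j\|_\rho^2.$$

*Proof of Theorem 2.* **Upper bound.** Write $\lambda_\star=\lambda(\varepsilon_\star)$, and let $\mathcal E$ be the expected excess risk of $\hat f_{4\lambda_\star}$. By Theorem 1, (3) and (7),
$$\mathcal E\le4\varepsilon_\star+\frac8nN\Big(\frac{\sigma^2+\mathcal E}{16\lambda_\star}\Big).$$
The argument of $N$ is at most $s(\varepsilon_\star)\max(1,\mathcal E/(16\varepsilon_\star))$. So (6) and (8) give
$$\mathcal E\le4\varepsilon_\star+\max(8\varepsilon_\star,\ \mathcal E/2),$$
and hence $\mathcal E\le12\varepsilon_\star$. The zero predictor shows that $\mathcal M_n\le1$.

**Lower bound.** Write $\lambda=\lambda(\varepsilon)$ and $s=s(\varepsilon)$. Since $\varepsilon\le\varepsilon_\star$, we have $N(s)\ge n\varepsilon$. Let $D$ be the largest integer with $2D+1<n\varepsilon$. Then $D\ge1$ and $n\varepsilon/5\le D\le n\varepsilon/2$. Lemma 1 provides points $x_0,\dots,x_D$ with $\operatorname{Tr}\mathbf K^{-1}\le s$. Set
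$$\eta^2=\frac{\varepsilon}{32(\sigma^2+\varepsilon)},\qquad w=\begin{cases}1/(2n)&\text{if }\sigma^2\le\varepsilon,\\ \sigma^2/D&\text{if }\sigma^2>\varepsilon.\end{cases}$$
In both cases $Dw\le\min(1,\sigma^2+\varepsilon)$. Put mass $w$ on each of $x_1,\dots,x_D$ and the remaining mass on $x_0$. Let $\psi_j$ be the indicator of $A_j=\{x_j\}$.

Let $g_\omega\in\mathcal H_K$ be the minimum-norm interpolant of $f_\omega$ at the $D+1$ points, so that $g_\omega=f_\omega$ almost everywhere. The average of $\|g_\omega\|^2$ over $\omega$ is at most $\eta^2s$. By Markov's inequality, a set $\Omega$ containing at least $\frac{31}{32}$ of the sign vectors satisfies
$$\lambda\|g_\omega\|^2\le32\lambda\eta^2s=\varepsilon.$$
Also $\|g_\omega\|_\rho^2=\eta^2Dw\le\varepsilon$. By (4), the source condition holds for all $\omega\in\Omega$.

If $\sigma^2\le\varepsilon$, use model (a). The Bayes risk is zero, and $\eta^2Dw\ge\frac1{64}\cdot\frac\varepsilon{10}$.

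If $\sigma^2>\varepsilon$, use model (b). The Bayes risk is at most $Dw=\sigma^2$. Moreover $nw\eta^2\le\frac{n\varepsilon}{32D}\le\frac5{32}<\frac16$, and $\eta^2Dw\ge\varepsilon/64$.

In either case, Lemma 2 gives $\mathcal M_n\ge\frac38\cdot\frac\varepsilon{640}\ge\frac\varepsilon{2000}$. ∎

**Remark.** The version of KTR³ that draws its sample size $k$ from $\{\lfloor n/2\rfloor,\dots,n-1\}$ is also minimax for every kernel. Run with parameter $8\lambda_\star$, it is Algorithm 1 on $k$ points with a parameter in $[8\lambda_\star,16\lambda_\star]$. For each $k$, the calculation above gives $\mathcal E\le16\varepsilon_\star+\max(16\varepsilon_\star,\mathcal E/2)$, so $\mathcal E\le32\varepsilon_\star$.

## 4 Detailed Comparison with Previous Results

**The trace condition.** Our results are compatible with (1) being optimal over *all* kernels that satisfy a trace bound. In fact, the construction above shows this. Take $B=1$, $b\in(0,1]$ and $\lambda=\lambda(\varepsilon)$, and let $\varepsilon$ solve
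$$n\varepsilon=\min(\lambda^{-b},s(\varepsilon)).$$
This $\varepsilon$ has the order (1). Suppose $4/n\le\varepsilon\le1$, and define $D$ and $s$ as before. On $D+1$ points, take the kernel matrix $\frac{D+1}sI$. It satisfies Assumption 1 and $\operatorname{Tr}\mathbf K^{-1}=s$, so the lower bound $\varepsilon/2000$ applies. The operator $L_K$ has $D$ eigenvalues at most $2\lambda$ and one at most $1$, so $\operatorname{Tr}[L_K^b]\le2$. Hence no analysis that sees the kernel only through Assumption 1 and this trace can improve on (1).

**Constant noise.** For $\sigma\asymp1$, the exponent in (2) is the classical one (Caponnetto and De Vito, 2007; Steinwart, Hush and Scovel, 2009; Jun et al., 2019). In dimension $d$, Mourtada et al. (2021) bound the excess risk of truncated least squares by $8d/(n+1)$, and they note that noiseless labels need not help. Theorem 1 replaces $d$ by the effective dimension of the loss measure.

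**Optimistic rates.** For the RKHS ball of radius $B$, the bounds of Zhang (2003) and of Srebro, Sridharan and Tewari (2010) have order $B\sigma/\sqrt n+B^2/n$. This is (8) with $\beta=\frac12$ and $N(s)$ replaced by $s$. Our upper bound also covers their agnostic setting. For any $f$ with $\|f\|\le B$ and $\mathcal R(f)\le\sigma^2$, the same proof gives $\mathbb E[\mathcal R(\hat f_{4\lambda_\star})]-\mathcal R(f)\le12\varepsilon_\star$.

In online learning, Rakhlin and Sridharan (2014) give separate capacity and small-loss bounds. Orabona, Cesa-Bianchi and Gentile (2012) replace the horizon by the comparator's loss inside a finite-dimensional log-determinant bound, which is a precursor of our loss weighting. Related effects appear in kernel bandits, through counts of high-leverage points (Flynn and Reeb, 2024) and cumulative noise variance (Iwazaki and Takeno, 2025). These works do not characterize the low-noise regression risk of a given kernel.

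**Noiseless learning curves.** For eigenvalues of order $i^{-1/p}$, Cui et al. (2021) predict the noiseless rate $n^{-2\beta/p}$ under a Gaussian feature model. Li, Zhang and Lin (2023) and Long, Peng and Wu (2024) prove this exponent under embedding or uniform leverage conditions, or with reweighted sampling. Theorem 3 shows that for a Matérn kernel with Gaussian *inputs* and $\beta<\frac12$, no estimator attains it. At constant noise, the effect of small densities on local rates is studied by Schmidt-Hieber and Zamolodtchikov (2022).

**Maximal effective dimension.** Janz, Akhavan and Tsybakov (2026) study this quantity and the maximal information gain, with sharp rates for Matérn and Gaussian kernels. We claim no novelty for the estimates of $N$ in Appendix C. Ma and Scarlett (2026) prove a bandit lower bound for general kernels in terms of information gain, up to a logarithm. It is the closest analogue of the lower bound in Theorem 2 that we know of.

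## 5 A Worked Example

Take the Laplace kernel $e^{-|x-x'|}$ on the line, so that $p=\frac12$, and let $\beta=\frac14$. For any $b>\frac12$, the bound (1) is at best $n^{-1/2}$, whatever the noise. By Corollary 1, the minimax risk over marginals on $[0,1]$ has order
$$\sqrt{\sigma/n}+n^{-2/3}.$$
For noiseless labels, our theorems give the following exact orders.

| Marginal | Minimax excess risk |
|---|---|
| Worst case on $[0,1]$ | $n^{-2/3}$ |
| Standard Gaussian | $n^{-2/3}(\ln n)^{-1/6}$ |
| Density $6x(1-x)$ on $[0,1]$ | $n^{-4/5}$ |
| Density proportional to $(x(1-x))^\gamma$ on $[0,1]$ | $n^{-(2\gamma+2)/(3\gamma+2)}$ |

Every density in the table has eigenvalues of order $i^{-2}$ (Widom, 1963), so the spectral prediction is $n^{-1}$ for all of them. The true exponents in the last row fill the interval $(\frac23,1)$. They are set by the low-density region in which the sample has about one point for each degree of freedom of the estimator.

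## 6 Discussion and Open Problems

A single function of the kernel, $N$, determines its distribution-free minimax risk for every $\beta\le\frac12$ and every noise level, down to order $1/n$. Truncated KRR attains this risk. Each lower bound uses a single marginal, so it holds even if the learner knows the input distribution.

The results have several limitations. They hold in expectation and for bounded labels, and the tuning of $\lambda$ uses the problem parameters. The least favorable targets vary with $n$. The constraint $\mathcal R(f_\rho)\le\sigma^2$ bounds only the *average* conditional variance, and our noisy lower bounds concentrate that variance on a small set. A pointwise variance bound may allow faster rates when $\sigma>0$.

Two extensions remain open. The first is to rates faster than $1/n$, which the conditions $\varepsilon\ge4/n$ and $2\beta(1-\zeta)<p$ exclude. The second is an analogue of Theorem 2 for every *pair* of a kernel and a marginal. Theorem 3 shows that the eigenvalue decay cannot be the answer.

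## A Auxiliary Lemmas

*Proof of Lemma 2.* Put $W=\eta^2\sum_j\|\psi_j\|_\rho^2$. We may assume $\hat f\in L^2(\rho_{\mathbb X})$. Let $\hat c_j$ be the projection of $\langle\hat f,\psi_j\rangle_\rho/\|\psi_j\|_\rho^2$ onto $[-\eta,\eta]$. By Bessel's inequality,
$$Z_\omega:=\sum_j\|\psi_j\|_\rho^2(\hat c_j-\eta\omega_j)^2\le\min\big(\|\hat f-f_\omega\|_\rho^2,\ 4W\big).$$

Suppose two sign vectors differ only in coordinate $j$. The laws of the corresponding samples are within total variation distance $\frac12$. In model (a), this holds because the sample hits $A_j$ with probability at most $nw$. In model (b), the Kullback–Leibler divergence is at most
$$nw\,\eta\ln\frac{1+\eta}{1-\eta}\le\tfrac83nw\eta^2<\tfrac12,$$
and Pinsker's inequality applies.

Since $(c-\eta)^2+(c+\eta)^2\ge2\eta^2$, the average of $\mathbb E_\omega(\hat c_j-\eta\omega_j)^2$ over such a pair is at least $\eta^2/2$. So the average of $\mathbb E_\omega Z_\omega$ over all $\omega$ is at least $W/2$. The vectors outside $\Omega$ contribute at most $4W/32$ to this average, which leaves $3W/8$. ∎

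The next lemma is standard. Part (i) is a sampling inequality of the kind in Wendland and Rieger (2005). Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported inside the unit cube and equals $1$ at its center. The *bump* of a cube is the corresponding translated and rescaled copy of $\psi$.

**Lemma 3.** *For a Sobolev kernel on $\mathbb R^d$, there are an integer $J$ and a constant $C$ such that the following hold for all $0<r\le1$.*

*(i) Split a cube of side $r$ into $J^d$ equal subcubes, and choose a point $z_j$ in each. For every $x$ in the cube and every $f\in\mathcal H_K$,*
$$f(x)^2\le C\Big(\sum_jf(z_j)^2+r^{2m-d}\|f\|^2\Big).$$

*(ii) The bumps of $D$ disjoint cubes of side $r$ satisfy $\|\sum_j\omega_j\psi_j\|^2\le CDr^{d-2m}$ for all signs $\omega_j$.*

*Proof.* Let $k=\lceil m\rceil$.

(i) Split the Fourier transform of $f$ at frequency $1/r$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cr^{m-d/2}\|f\|$. Likewise, the derivatives of order $k$ of the low-frequency part are bounded by $Cr^{m-d/2-k}\|f\|$. By Taylor's theorem, $f$ is within $Cr^{m-d/2}\|f\|$ of a polynomial $g$ of degree less than $k$ on the cube.

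Equivalence of norms on polynomials gives $\sup|\nabla g|\le Cr^{-1}\sup|g|$ on the cube. Hence $\sup|g|\le2\max_j|g(z_j)|$ once $J$ is large enough. The claim follows.

(ii) The supports are disjoint. So the squared $L^2$ norm of the sum is at most $Dr^d$, and its squared $H^k$ norm is at most $CDr^{d-2k}$. Interpolate between these two bounds. ∎

## B Proof of Theorem 3

The constants $c,C>0$ depend only on $K$, $\pi$ and $\beta$. All limits are uniform in $\sigma$.

**Scales.** For $\varepsilon\in(0,1]$, the right side of (9) lies between $c\varepsilon$ and $C$. By continuity, a solution in $(0,1)$ exists for large $n$, and every such solution tends to $0$. Put
$$q=\sigma^2+\varepsilon,\qquad\lambda=\varepsilon^{1/(2\beta)},\qquad\tau=\big(q\Lambda(q)^{-\kappa}\big)^{1/\theta}.$$
Then (9) reads
$$n\varepsilon=q\,\tau^{p-1}\lambda^{-p}.\tag{11}$$
Since $q\ge\varepsilon$ and $1-\zeta<p/(2\beta)$, we have $n\varepsilon\to\infty$.

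We have $\Lambda(\tau)\asymp\Lambda(q)$, $\Lambda\ge1$, and $|\Lambda(zt)-\Lambda(t)|\le|\ln z|$. So Assumption 3 gives
$$P(z\tau)\le Cq\,z^\theta(1+|\ln z|)^{|\kappa|}\qquad\text{for all }z>0.\tag{12}$$
It also gives $P(z_0\tau)\ge cq$ for a small fixed $z_0\le1$. By (12), there is then a fixed $z_1\in(0,z_0)$ such that
$$E:=\{z_1\tau<\pi\le z_0\tau\}\quad\text{satisfies}\quad\rho_{\mathbb X}(E)\ge cq.\tag{13}$$

The hypothesis on $\beta$ is equivalent to $\frac{2\beta}\theta<\frac p{p+\theta-1}$. So we can choose $\alpha>(\theta-1)/d$ and $\xi$ with
$$\frac{2\beta}\theta<\xi<\frac p{p+d\alpha}.$$
Set $t_1=\lambda^\xi$. The left inequality gives $P(t_1)=o(\varepsilon)$ and $t_1=o(\tau)$. The right inequality gives $(\lambda/\pi(x))^{1/(2m)}=o(\pi(x)^\alpha)$ uniformly on $\{\pi\ge t_1\}$. Since $\pi^\alpha$ is bounded and Lipschitz, the following holds for each fixed $A\ge1$ and all large $n$.

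> **(R)** If $\pi(x)\ge t_1$, then $r(x):=(A\lambda/\pi(x))^{1/(2m)}\le1$. Moreover, $\pi$ lies between $\pi(x)/2$ and $2\pi(x)$ on every cube that contains $x$ and has side at most $r(x)$.

**Upper bound.** Run Algorithm 1 with parameter $A\lambda$, where $A\ge1$ is chosen below. We bound the last term of (10). Write $x,h,\ell$ for $x_{n+1},h_{n+1},\ell_{n+1}$, and put $a=A\lambda(n+1)$. By (11),
$$u(x):=\frac1{n\,\pi(x)^{1-p}\lambda^p}=\frac\varepsilon q\Big(\frac\tau{\pi(x)}\Big)^{1-p}.$$

Condition on $x$ with $\pi(x)\ge t_1$. Split the cube of side $r=r(x)$ centered at $x$ as in Lemma 3, and put $\mu=n\pi(x)r^d=A^p/u(x)$. By (R), each subcube contains at least $\mu/(2J^d)$ training points in expectation. Call the sample *good* if each subcube contains at least $\mu/(4J^d)$ training points. By the Chernoff bound, for every $k\ge1$,
$$\mathbb P(\text{not good}\mid x)\le J^de^{-\mu/(16J^d)}\le C_k\,u(x)^k.\tag{14}$$

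On a good sample, apply Lemma 3(i) with $z_j$ the training point that minimizes $f^2$ in subcube $j$. Since $r^{2m-d}=A\lambda n/\mu\le a/\mu$, we get
$$f(x)^2\le\frac{C_0}\mu\Big(\sum_{t\le n}f(x_t)^2+a\|f\|^2\Big)\qquad\text{for all }f\in\mathcal H_K.$$
Here $C_0\ge1$ does not depend on $A$. The leverage is $h=\sup_{f\neq0} f(x)^2/\langle f,(aI+\Sigma)f\rangle$. Therefore, on a good sample,
$$h\le C_0A^{-p}u(x).\tag{15}$$

Fix $k>\theta/(1-p)$. Decompose into dyadic level sets of $\pi$, and use (12) together with $\varepsilon\le q$ and $\theta>1-p$. This gives
$$\int_{\pi\le\tau}u\,d\rho_{\mathbb X}\le\frac\varepsilon q\sum_{j\ge0}2^{(j+1)(1-p)}P(2^{-j}\tau)\le C\varepsilon,$$
$$\int_{\pi>\tau}u^k\,d\rho_{\mathbb X}\le\frac\varepsilon q\sum_{j\ge0}2^{-jk(1-p)}P(2^{j+1}\tau)\le C\varepsilon.$$

Let $\mathcal E$ be the expected excess risk, so that $\mathbb E\ell\le\sigma^2+\mathcal E$. Recall that $h\le1$ and $\ell\le4$. We split $\mathbb E[h\ell]$ over four events.

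1. The event $\pi(x)<t_1$ contributes at most $4P(t_1)\le C\varepsilon$.
2. The event that $\pi(x)\ge t_1$ and the sample is not good contributes at most $C\varepsilon$. To see this, use (14) with exponent $1$ on $\{\pi\le\tau\}$ and with exponent $k$ on $\{\pi>\tau\}$.
3. The event that $t_1\le\pi(x)\le\tau$ and the sample is good contributes at most $C\varepsilon$, by (15) and the first integral.
4. The event that $\pi(x)>\tau$ and the sample is good contributes at most $C_0A^{-p}\frac\varepsilon q(\sigma^2+\mathcal E)\le C_0A^{-p}(\varepsilon+\mathcal E)$, by (15).

Choose $A^p=4C_0$. Then (10) and (3) give $\mathcal E\le C\varepsilon+\mathcal E/2$, which proves the upper bound.

**Lower bound.** Tile $\mathbb R^d$ with cubes of side $r=(c_1\lambda/\tau)^{1/(2m)}$, where $c_1\le1$. For large $n$, property (R) applies at every point of $E$. So $z_1\tau/2\le\pi\le2z_0\tau$ on each cube that meets $E$. By (11),
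$$\tau r^d=c_1^p\,\frac q{n\varepsilon}.$$
Fix $c_1$ small enough that each of these cubes has mass at most $w:=q/(4n\varepsilon)$.

By (13), the volume of $E$ is at least $cq/\tau$. Hence at least $cn\varepsilon$ cubes meet $E$. Since $n\varepsilon\to\infty$, we can select $D$ of them with $cn\varepsilon\le D\le n\varepsilon$. Their total mass is at most $q/4$. By Lemma 3(ii), their bumps satisfy
$$\|\psi_j\|_\rho^2\ge cw,\qquad\lambda\Big\|\sum_j\omega_j\psi_j\Big\|^2\le C\lambda Dr^{d-2m}\le C_1q.$$

Take $\eta^2=\min(\frac14,\frac1{C_1})\,\varepsilon/q$. Then $\|f_\omega\|_\rho^2\le\varepsilon$ and $\lambda\|f_\omega\|^2\le\varepsilon$. By (4), every $f_\omega$ satisfies the source condition.

If $\sigma^2\le\varepsilon$, then $nw\le\frac12$, and model (a) of Lemma 2 applies. If $\sigma^2>\varepsilon$, then $nw\eta^2\le\frac1{16}$, and model (b) applies with Bayes risk at most $q/4\le\sigma^2$. In both cases,
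$$\mathcal M_n(\pi)\ge c\,\eta^2Dw\ge c\,\varepsilon.$$

Finally, for $\sigma=0$, equation (9) becomes $n\varepsilon^{\zeta+p/(2\beta)}=\Lambda(\varepsilon)^{\kappa\zeta}$. This gives the stated noiseless rate. ∎

## C Proof of Corollary 1

For both kernels we show below that $N$ is unbounded. Choose $B_0\ge B$ with $N(B_0^2)\ge4$. Multiplying all labels by $B/B_0$ shows that the minimax risks for the radii $B$ and $B_0$ differ by a factor of at most $(B_0/B)^2$. So we may assume $B=B_0$. For large $n$ we have $\varepsilon_\star\le1$, and Theorem 2 gives $\mathcal M_n\asymp\varepsilon_\star$.

We will use that $(\mathbf K^{-1})_{jj}$ is the least squared norm of a function that equals $1$ at the $j$-th point and $0$ at the others.

**(i) Sobolev kernels.** Choose one point in each cube of the grid of side $1/(Jk)$. Let $Q$ be the projection onto the span of their kernel sections. Functions orthogonal to this span vanish at the chosen points. So Lemma 3(i), applied to their minimum-norm extensions to $\mathbb R^d$, gives $\|K_x-QK_x\|^2\le Ck^{d-2m}$. By (5),
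$$N(s)\le(Jk)^d+Csk^{d-2m}.$$
Taking $k=\lceil s^{1/(2m)}\rceil$ gives $N(s)\le Cs^p$ for $s\ge1$.

For the reverse bound, take the $k^d$ centers of the grid of side $1/k$. Lemma 3(ii), applied to each bump separately, gives $\operatorname{Tr}\mathbf K^{-1}\le Ck^{2m}$. Lemma 1 then gives $N(Ck^{2m})\ge k^d/2$.

Hence $N(s)\asymp s^p$ for $s\ge1$, and (8) becomes
$$n\,\varepsilon_\star^{1+p/(2\beta)}\asymp\sigma^{2p}+\varepsilon_\star^p.$$
Its solution has the order (2).

**(ii) The Gaussian kernel.** The functions $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\mathcal H_K$. Let $Q$ project onto those with all $\alpha_i<k$. Then
$$\|K_x-QK_x\|^2\le\sum_{i=1}^d\mathbb P\big(\mathrm{Poisson}(x_i^2)\ge k\big)\le\frac d{k!}.$$
By (5), $N(s)\le k^d+ds/k!$.

For the reverse bound, use the grid $\{1/k,\dots,1\}^d$. In one dimension, the function
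$$e^{(z^2-x^2)/2}\prod_{z'\ne z}\frac{x-z'}{z-z'}$$
equals $1$ at the node $z$ and $0$ at the other nodes $z'$. Its squared norm is at most $e(2k)^{2k}k!$. Tensor products give $\operatorname{Tr}\mathbf K^{-1}\le e^{Ck\ln k}$ for $k\ge2$. With Lemma 1, the two bounds show that
$$N(s)\asymp\Big(\frac{\ln s}{\ln\ln s}\Big)^d\qquad\text{for }s\ge16.$$

If $\beta=\frac12$, then $R=n\varepsilon_\star\ge4$ solves $R=N(B^2(1+n\sigma^2/R))$. Thus $R\le N(B^2(1+n\sigma^2))$, which is polylogarithmic in $16+n\sigma^2$. Substituting this back into the equation gives the matching lower bound.

If $\beta<\frac12$, then $\varepsilon_\star\ge4/n$ gives $s(\varepsilon_\star)\le n^C$. So $n\varepsilon_\star$ is at most polylogarithmic in $n$, which in turn gives $s(\varepsilon_\star)\ge n^c$. Therefore $n\varepsilon_\star\asymp(\ln n/\ln\ln n)^d$. ∎
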